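# Private Recommendation and the Diffusion of Network Goods: An Adoption Law for Linear Benefits and a Tower Lower Bound for Nonlinear Benefits

Claude

*Autonomous unpublished manuscript*

We study how far and how fast a private recommender can spread a network good among myopic agents who have independent private costs and observe only their own messages. He and Mu (2014) analyzed one round of recommendation under *marginal* privacy, which presumes that recipients do not pool their messages. We show that dropping this presumption can cost more than any elementary amount of time. For every $\epsilon>0$ we construct $n$-agent networks, with agent-specific nonlinear benefits, in which a target agent can be brought to adopt in 4 rounds without privacy and in $2^{O(n^2)}$ rounds under marginal privacy. Under standard $\epsilon$-differential privacy this is still possible, but the time required is a tower of exponentials of height $\Omega(n^{1/4})$.

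Linear benefits behave very differently. For generic i.i.d. costs with finitely many values, some negative, we find an explicit adoption level that a differentially private system reaches on every network, in time linear in the maximum degree. No marginally private system exceeds it, in expected degree-weighted adoption, by more than $O(1/\text{average degree})$.

Additional Key Words and Phrases: differential privacy; network game; innovation diffusion; information design

## 1. INTRODUCTION

A platform that promotes a network good hopes that today's adopters will persuade tomorrow's. It can help by telling users about their friends, but privacy limits what it may say, and users act only on advice that they find convincing.

He and Mu [2014] solved this problem for one round. Suppose each agent is an early adopter with probability $p$, and the benefit of adoption is the fraction of one's friends who have adopted. They showed that an $\epsilon$-private recommendation can persuade an agent only if her cost $c$ is at most
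$$\Lambda(p)=\frac{e^\epsilon p}{1-p+e^\epsilon p},$$
and they found the optimal rule. Even below this bound, one round achieves little. If $c>p$, the share of agents persuaded is exponentially small in the minimum degree (Proposition 5.4).

Their analysis sets two matters aside. First, new adopters do not influence one another, because the strategic version of the model has many equilibria. Second, privacy is imposed on each recipient's message separately, on the assumption that recipients do not collude. This leaves two questions. Can a private recommender start a diffusion that reaches the whole network? And how much does the no-collusion assumption matter?

### 1.1. Our Contributions

We let the recommendation stage repeat and obtain three results.

(1) *How far.* Suppose benefits are linear and costs are i.i.d. with finitely many values, the lowest being negative. Iterating $\Lambda$ gives a barrier that no private system can cross. Let $x^*$ maximize an explicit potential below this barrier, and assume that the maximizer is unique. A system based on randomized response reaches $x^*$ on every network. No marginally private system does better by more than $O(1/\text{average degree})$ (Propositions 5.2 and 5.3). In the linear model of He and Mu, full adoption can be made the unique equilibrium on every network when $c<\min\{\Lambda(p),(1+p)/2\}$, and on no network when $c$ exceeds this bound.

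(2) *How fast.* That system needs $O(\Delta)$ rounds, where $\Delta$ is the maximum degree, whatever the size of the network. On regular networks this order is generically optimal whenever recommendation is needed at all, even among systems with no privacy (Proposition 5.4).

(3) *The price of collusion.* With agent-specific nonlinear benefits, standard differential privacy can leave adoption feasible and yet force a tower of height $\Omega(n^{1/4})$ many rounds. In the same instance, marginal privacy needs at most $2^{O(n^2)}$ rounds and a non-private system needs four (Proposition 5.7). The instance is purpose-built: it depends on $\epsilon$ and uses exponentially small probabilities and margins.

All our impossibility results allow new messages in every round. All our constructions send each agent a single message.

## 2. BACKGROUND AND RELATED WORK

### 2.1. Differential Privacy and Information Design

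Differential privacy is due to Dwork et al. [2006]. Schmutte and Yoder [2022] and Pan et al. [2024] study information design under it, for receivers who act once and whose actions do not affect one another. Kearns et al. [2014] use private recommendations to support an equilibrium, without ruling out others. Kannan et al. [2015] show that marginal privacy permits exchanges that stronger notions forbid. Our separation is of another kind, since the goal is feasible under both notions and the difference lies in time. Towers also occur in private learning of thresholds [Bun et al. 2015; Alon et al. 2019], where they relate sample size to domain size.

### 2.2. Innovation Diffusion and Equilibrium Selection

Our adoption process follows Jackson and Yariv [2007], with a recommender added. When agents see their neighbors, contagion depends on the topology [Morris 2000]. Kreindler and Young [2014] obtain topology-free bounds when responses are noisy.

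Infection through private signals goes back to Rubinstein [1989] and Carlsson and van Damme [1993]. Frankel et al. [2003] show that it selects potential maximizers. The closest earlier result is that of Morris et al. [2024], who characterize smallest-equilibrium implementation in binary-action supermodular games. They assume a state in which the high action is dominant, and have neither private types nor a privacy constraint. Farhadi and Chli [2026] treat computation in that framework, and Gossner and Veiel [2026] represent rationalizable behavior in general finite games.

In Section 5.1, the noisy clock and the role of the potential come from this literature. The counting arguments are in the spirit of Kajii and Morris [1997], and hiding a rare event inside a persuasive message is familiar from Kremer et al. [2014]. We add the privacy barrier, a private way to start the infection, and bounds that match across networks.

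### 2.3. Timing

Jakobsen et al. [2016] show that concealing the order of moves in an extensive-form game can take a tower of time, whose height grows with the number of players. Lemma 5.6 follows their idea of passing from dates to logarithms of gaps. It uses the highest-differing-bit map from the stepping-up method [Erdős et al. 1965]. In their problem the order of moves and its concealment are prescribed. In ours the designer is free, and both must be forced by privacy and incentives.

We use one result from this literature.

**FACT 2.1** ([Jakobsen 2015]; [Jakobsen et al. 2016, Theorem 10]; [Gravin et al. 2023, Lemma 2.4]; arXiv numbering). *For every $L$ and $\delta>0$ there are bounded random positive integers $X_1<\dots<X_L$ such that any two subsequences of equal length are within $\delta$ in total variation.*

## 3. MODEL

There are $n$ agents on a graph without isolated vertices. Agent $i$ has neighbors $N(i)$ and degree $d_i$. She has a private type $\theta_i$ from a finite set, which determines her cost. Types are independent and have full support. Her benefit $\phi_i$ is a nondecreasing function of her neighbors' adoption statuses. Fix $\epsilon>0$ and write $\lambda=e^\epsilon$.

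STAGE I: RECOMMENDATION. The designer announces a *system*, which maps $\theta$ to a random sequence of messages for each agent. Each message lies in a countable set. The system is *one-shot* if only the first message carries information.

STAGE II: DIFFUSION. Initially no one has adopted. In round $r=1,2,\dots$, each agent sees her $r$-th message. A non-adopter computes her expected benefit from the adoptions made before round $r$, given her type and her messages so far. She adopts, permanently, if this strictly exceeds her cost. She observes nothing else.

The designer can compute all adoptions from $\theta$ and the messages, so recommenders that monitor adoption are included.

(INCENTIVES) Let $F$ be an event on which $i$ adopts, determined by her type and her messages up to her adoption round. Summing over the histories in $F$ gives
$$\mathbb E\big[1_F\cdot(\text{benefit from earlier adopters}-\text{cost})\big]\ge0. \tag{IC}$$

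(MARGINAL PRIVACY) For all $\theta,\theta'$ differing in one component, every agent $i$, and every finite history $s_i$ of her messages,
$$\Pr[s_i\mid\theta]\le\lambda\Pr[s_i\mid\theta']. \tag{MDP}$$

(STANDARD PRIVACY) For all such $\theta,\theta'$ and every finite history $s$ of everyone's messages,
$$\Pr[s\mid\theta]\le\lambda\Pr[s\mid\theta']. \tag{DP}$$

**MDP** is the constraint of He and Mu. **DP** implies it and also protects against collusion.

For one-shot systems the process has a strategic meaning. Consider the game in which all agents choose simultaneously after seeing their messages. By induction on rounds, every adoption made in Stage II is made in every Bayes–Nash equilibrium. The limit of Stage II is itself an equilibrium, and hence the smallest one.

## 4. A TOY EXAMPLE

Let the benefit be the fraction of neighbors who have adopted. Let the cost be $-0.1$, $0.3$ or $0.7$, with probabilities $0.2$, $0.3$ and $0.5$. Without messages, adoption stops at $0.2$.

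A middle-cost agent can sometimes be persuaded if $\Lambda(0.2)>0.3$, that is, if $\lambda>12/7$. Given this, a high-cost agent can sometimes be persuaded if $\Lambda(0.5)>0.7$, that is, if $\lambda>7/3$. On a network of large degree these are very rare events, but we will see that they can be amplified to certainty. The attainable adoption level is therefore a staircase: $0.2$ up to $\lambda=12/7$, then $0.5$ up to $\lambda=7/3$, and then $1$.

Now raise the middle cost to $0.36$. For $9/4<\lambda\le7/3$, middle-cost agents can still be persuaded occasionally, but amplification fails. On average such an agent follows at most half of her middle-cost neighbors, and $0.2+0.3/2<0.36$. Once $\lambda$ passes $7/3$, high-cost agents can take part, and the attainable level jumps from $0.2$ to $1$.

## 5. THEORETICAL RESULTS

### 5.1. Linear Benefits

In this subsection $\phi_i$ is the fraction of neighbors who have adopted. Types are i.i.d. on $\{1,\dots,m\}$. Type $l$ has probability $p_l$ and cost $c_l$, where $c_1<\dots<c_m$ and $c_1<0$. Put $x_0=0$, $x_l=p_1+\dots+p_l$, and $c(u)=c_l$ for $u\in(x_{l-1},x_l]$. Define
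$$K=\max\{k:\ c_l<\Lambda(x_{l-1})\text{ for all }l\le k\},\qquad \Phi(x)=\int_0^x(u-c(u))\,du .$$
Since $\Phi$ is strictly convex between consecutive $x_l$ and $\Phi(x_1)>0$, its maximizers on $[0,x_K]$ lie among $x_1,\dots,x_K$. **We assume that the maximizer is unique**, and call it $x^*=x_{k^*}$. Constants may depend on $\epsilon$ and the cost distribution, but never on the network.

One lemma serves for both the construction and its converse.

**LEMMA 5.1.** *Let $J$ be a set of types of total probability $P$, and write $p(S)=\sum_{l\in S}p_l$. Suppose that*
$$\sum_{l\in S}p_lb_l<\int_{P-p(S)}^Pu\,du\qquad\text{for all nonempty }S\subseteq J.$$
*Let $U,U'$ be independent and uniform on $[0,1]$. Then there are offsets $o_l\ge0$ with*
$$\sum_{l'\in J}p_{l'}\Pr[o_{l'}+U'<o_l+U]>b_l\qquad\text{for all }l\in J.$$

PROOF. The hypothesis survives a small increase of every $b_l$, so it suffices to prove the weak inequalities. Consider the differentiable function
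$$\Psi(o)=\tfrac12\sum_{l,l'}p_lp_{l'}\,\mathbb E\max(o_l+U,o_{l'}+U')-\sum_lp_lb_lo_l .$$
Let $S_t=\{l:o_l>t\}$. Dropping $U$ and $U'$ gives, for $o\ge0$,
$$\Psi(o)\ge\int_0^\infty\Big(\int_{P-p(S_t)}^Pu\,du-\sum_{l\in S_t}p_lb_l\Big)dt.$$
This is at least a positive constant times $\max_l o_l$, so $\Psi$ attains a minimum on the nonnegative orthant. There every partial derivative is nonnegative. The $l$-th one is $p_l$ times the difference of the two sides of the desired inequality. □

**PROPOSITION 5.2.** *On every network of maximum degree $\Delta$, there is a one-shot **DP** system under which every agent of type at most $k^*$ surely adopts within $O(\Delta)$ rounds. It uses the types only through randomized response.*

PROOF. Write $k=k^*$. Type 1 always adopts in round 1, so assume $k\ge2$.

Lemma 5.1 applies with $J=\{1,\dots,k\}$ and $b_l=c_l$, because
$$\sum_{l\in S}p_lc_l\le\int_{x^*-p(S)}^{x^*}c(u)\,du<\int_{x^*-p(S)}^{x^*}u\,du .$$
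Scale the offsets by a large integer $w$ and round them. We obtain integers $o_l\ge0$ and a constant $\gamma\in(0,1/4)$ such that, for independent $U,U'$ uniform on $\{0,\dots,w-1\}$ and all $l\le k$,
$$\sum_{l'\le k}p_{l'}\Pr[o_{l'}+U'<o_l+U]>c_l+2\gamma,\qquad \Lambda(x_{l-1})>c_l+2\gamma. \tag{1}$$

*The system.* For each agent $j$, draw $u_j$ uniformly from $\{1,\dots,k-1\}$. Her *report* consists of $u_j$ and an answer to "is $\theta_j\le u_j$?" that is truthful with probability $\lambda/(1+\lambda)$ [Warner 1965]. Every report has probability at least $r_0=1/(k(1+\lambda))$. Given the report $(u,\text{yes})$, we have $\theta_j\le u$ with probability $\Lambda(x_u)$, and $\theta_j\le k$ with probability at least $x_k$.

Set $\beta=\gamma/w$, $\eta=\gamma(1-e^{-\beta})/(2w)$ and $\xi=\gamma^2r_0^\Delta$. Choose an integer $R\ge w$, with $R=O(\Delta)$, such that $we^{-\beta(R-w)}\le\eta\xi^{k-1}$. The designer secretly picks a mode.

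- *Mode $l$*, for $2\le l\le k$, has probability $\eta\xi^{l-2}$. Agent $i$ receives the symbol $[l]$ if all her neighbors reported $(l-1,\text{yes})$ and an independent coin of bias $\gamma$ lands heads. Otherwise she receives $[l-1]$.
- *Clock mode* has the remaining probability, which exceeds $1/2$. Draw $X\in\{0,\dots,R\}$ with $\Pr[X=x]\propto e^{\beta x}$, and independent $U_i$ uniform on $\{0,\dots,w-1\}$. Agent $i$ receives the number $X+U_i$ if it is at least $w$, and $[k]$ otherwise.

Finally, the symbol $[1]$ is sent as the number $R$. The messages are a randomized function of the reports, so **DP** holds.

*Beliefs.* An agent's message is independent of her own type. For $l\ge2$, she receives $[l]$ through mode $l$ with probability at least $\eta\xi^{l-1}/\gamma$, and in any other way with probability at most $\eta\xi^{l-1}$. So a holder of $[l]$ gives mode $l$ probability at least $1-\gamma$.

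She receives $R$ through clock mode with probability at least $(1-e^{-\beta})/(2w)=\eta/\gamma$, and otherwise with probability at most $\eta$. So a holder of any number gives clock mode probability at least $1-\gamma$.

*First phase.* A holder of $[l]$ of type at most $l$ adopts by round $l$. This is clear for $l=1$. For $l\ge2$, she believes that each neighbor holds $[l-1]$ and has type at most $l-1$ with probability at least $(1-\gamma)^2\Lambda(x_{l-1})>c_l$.

*Second phase.* A holder of the number $t$ of type $l\le k$ adopts by round $k+t+o_l$. We use induction on $t+o_l$. In clock mode, a neighbor $j$ of type $l'\le k$ with $o_{l'}+U_j<o_l+U_i$ has adopted before that round, by the first phase or by induction.

Given clock mode and $t$, the law of $U_i$ is proportional to $e^{-\beta u}$ on $\{0,\dots,w-1\}$, conditioned on $u\ge t-R$. The conditioning only raises $U_i$, which helps. Without it the law is within $\gamma$ of uniform. By (1), her expected benefit exceeds $c_l$.

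*Third phase.* After $O(\Delta)$ rounds, all holders of $[1]$ of type at most $k$ have adopted. A holder of $[l]$ believes that each neighbor holds $[l-1]$ and has type at most $k$ with probability at least $(1-\gamma)^2x_k$. This exceeds $c_k$ by (1). So $k-1$ further rounds complete the process. □

For the converse, let $I$ be a random agent drawn with probability proportional to her degree. The *adoption level* is the probability that $I$ eventually adopts.

**PROPOSITION 5.3.** *There is a constant $\gamma>0$ such that, on every network of average degree $\bar d$, every **MDP** system has adoption level at most*
$$x^*+\min\Big\{\frac1{4\gamma^2\bar d},\ \frac{x_K-x^*}{1+\gamma}\Big\}.$$

PROOF. By **MDP** and independence, no agent ever assigns probability above $\Lambda(x_K)$ to a given neighbor having type at most $K$. Types above $K$ have cost at least $\Lambda(x_K)$, so by induction on rounds they never adopt. If $K=k^*$ we are done.

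Otherwise let $J=\{k^*+1,\dots,K\}$. For nonempty $S\subseteq J$,
$$\sum_{l\in S}p_lc_l\ge\int_{x^*}^{x^*+p(S)}c(u)\,du>\int_{x^*}^{x^*+p(S)}u\,du.$$
This is the hypothesis of Lemma 5.1 for $b_l=x_K-c_l$. For $l\in J$, define $W(l,l')$ to be $1$ if $l'\le k^*$, to be $\Pr[o_{l'}+U'>o_l+U]$ if $l'\in J$, and to be $0$ if $l'>K$. Then $W(l,l')+W(l',l)=1$ on $J\times J$. The lemma gives a $\gamma>0$ with $\sum_{l'}p_{l'}W(l,l')\le c_l-\gamma$ for all $l\in J$.

Let $D$ be the set of adopters with types in $J$, and let $y=\Pr[I\in D]$. An edge inside $D$ supplies an earlier adopter to at most one of its ends. Hence the total number of earlier-adopting neighbors of members of $D$ is at most $\sum_{i\in D}\sum_{j\in N(i)}W(\theta_i,\theta_j)$.

When $\theta_i\in J$, let $Y_i$ be the average of $W(\theta_i,\theta_j)$ over $j\in N(i)$, minus its mean given $\theta_i$. Otherwise let $Y_i=0$. Summing **IC** with weights $d_i$ gives
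$$\gamma y\le\mathbb E[1_{I\in D}Y_I].$$
We have $\mathbb EY_I^2\le\mathbb E[1/(4d_I)]=1/(4\bar d)$, so Cauchy–Schwarz yields $y\le1/(4\gamma^2\bar d)$. Also $\mathbb EY_I=0$ and $|Y_I|\le1$, so the right side is at most $\Pr[\theta_I\in J,\ I\notin D]=x_K-x^*-y$. This gives the second bound. □

Without messages, adoption stops at $x_{k_0}$, where $k_0=\max\{k:c_l<x_{l-1}\text{ for all }l\le k\}$. Passing this level by a constant generically takes time linear in the degree.

**PROPOSITION 5.4.** *Suppose $c_{k_0+1}\ge x_{k_0}+b$ for some $b\in(0,1]$, and all degrees are at least $d$. Under any system, private or not, the probability $y_r$ that $I$ has type above $k_0$ and adopts by round $r$ is at most $(4/b)^re^{-b^2d/2}$.*

PROOF. By Hoeffding's inequality, the fraction of $I$'s neighbors with type at most $k_0$ exceeds $x_{k_0}+b/2$ with probability at most $e^{-b^2d/2}$. A random neighbor of $I$ has the same law as $I$. So **IC** gives
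$$(x_{k_0}+b)\,y_r\le(x_{k_0}+b/2)\,y_r+e^{-b^2d/2}+y_{r-1}.$$
The claim follows by induction from $y_0=0$. □

The linear model of He and Mu is the case $m=2$, $p_1=p$, $c_2=c$, except that we break ties against adoption. There $\Phi(1)-\Phi(p)=(1-p)\big(\frac{1+p}2-c\big)$, so Propositions 5.2 and 5.3 give the following.

**COROLLARY 5.5.** *In that model, on every network:*

*i) If $c<\min\{\Lambda(p),\frac{1+p}2\}$, a one-shot **DP** system makes full adoption the unique equilibrium, and reaches it in $O(\Delta)$ rounds.*

*ii) If $c\ge\Lambda(p)$, only the early adopters ever adopt under **MDP**.*

*iii) If $c>\frac{1+p}2$, the adoption level under **MDP** is $p+O(1/\bar d)$ and is bounded away from 1.*

### 5.2. Nonlinear Benefits

So far the two privacy notions have given essentially the same answers. To see how they can differ, note that under **DP** any message profile is possible for every cost an agent might have. She can work out when she would have adopted at each of those costs, and other agents may rely on all of these dates. We will force two such lists of dates to interleave in many ways, while neither list reveals which way occurred.

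We first show that this requires enormous dates. Notation from Section 5.1 is now reused.

A *word of size $k$* has $k$ letters $\mathsf a$ and $k$ letters $\mathsf b$. It orders the *symbols* $a_1,\dots,a_k,b_1,\dots,b_k$, with the $x$-th $\mathsf a$ standing for $a_x$ and the $x$-th $\mathsf b$ for $b_x$. The *test words* are $\mathsf a^x\mathsf b^y\mathsf a^{k-x}\mathsf b^{k-y}$ and $\mathsf b^x\mathsf a^y\mathsf b^{k-x}\mathsf a^{k-y}$, for $0\le x,y\le k$.

For $k=2,5,8,\dots$, let $\Omega_k$ consist of the test words and, if $k\ge5$, the words $\mathsf{abbaab}\,\omega$ and $\omega\,\mathsf{baabba}$ for $\omega\in\Omega_{k-3}$. This set is closed under reversal. Each member is a test word with some copies of the prefix and the suffix attached, so $k\le|\Omega_k|=O(k^4)$.

A *$(k,T,\delta)$-family* gives, for each $\omega\in\Omega_k$, a distribution $Q_\omega$ on pairs $(a,b)$ of strictly increasing $k$-tuples from $\{0,\dots,T-1\}$, such that:

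- under $Q_\omega$, the $2k$ numbers are surely nondecreasing in the order $\omega$;
- the laws of $a$ under any two $Q_\omega$ are within $\delta$ in total variation, and so are the laws of $b$.

Let $\operatorname{tow}(0)=1$ and $\operatorname{tow}(h+1)=2^{\operatorname{tow}(h)}$.

**LEMMA 5.6.** *There is an absolute constant $C$ such that, for $k=3h+2$ and $\delta\le(Ck)^{-h}$, no $(k,\operatorname{tow}(h),\delta)$-family exists.*

PROOF. We show that a $(k,2^T,\delta)$-family with $k\ge5$ and $\delta\le1/(Ck)$ yields a $(k-3,T,Ck\delta)$-family. After $h$ steps we would have strictly increasing pairs in $\{0\}$, which is absurd.

For integers $u<v$, let the *height* $H(u,v)\in\{0,\dots,T-1\}$ be the position of the highest bit in which they differ. For $u<v<w$ we have $H(u,w)=\max\{H(u,v),H(v,w)\}$ and $H(u,v)\ne H(v,w)$. Call a tuple *rising* if the heights of its consecutive pairs increase, and *falling* if they decrease. For $x<y<z$, let $U_{xyz}$ be the set of tuples $a$ with $H(a_x,a_y)<H(a_y,a_z)$. Let $\alpha,\beta$ be the two marginals of one fixed $Q_\omega$.

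*Most tuples are rising or falling.* Take any index triples $x<y<z$ and $x'<y'<z'$. The test word $\mathsf a^x\mathsf b^{y'}\mathsf a^{k-x}\mathsf b^{k-y'}$ forces
$$a_x\le b_{x'}<b_{y'}\le a_y<a_z\le b_{z'}.$$
Under it, $a\in U_{xyz}$ implies $b\in U_{x'y'z'}$. Thus $\alpha(U_{xyz})\le\beta(U_{x'y'z'})+2\delta$, and symmetrically. So all these probabilities are within $4\delta$ of one another.

For $w<x<y<z$ we have
$$U_{wxy}\subseteq U_{wxz}\supseteq U_{wyz}\subseteq U_{xyz}.$$
Hence the symmetric difference of $U_{wxy}$ and $U_{xyz}$ has measure at most $12\delta$ under $\alpha$ and under $\beta$. A union bound over consecutive indices shows that, under every $Q_\omega$, both tuples are rising or falling except with probability $O(k\delta)$.

Complementing all bits, and reversing all tuples and words, gives another family with rising and falling exchanged. So we may assume $\alpha(\text{rising})\ge1/3$.

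*Passing to heights.* Fix $\omega\in\Omega_{k-3}$ and sample from $Q_{\mathsf{abbaab}\,\omega}$, so that
$$a_1\le b_1<b_2\le a_2<a_3\le b_3.$$
Here $a\in U_{123}$ implies $b\in U_{123}$, and the two probabilities differ by $O(\delta)$. So the events "$a$ is rising" and "$b$ is rising" agree except with probability $O(k\delta)$. Condition on both. The marginals are then within $O(k\delta)$ of $\alpha(\cdot\mid\text{rising})$ and $\beta(\cdot\mid\text{rising})$, whatever $\omega$ is.

Put $a'=(H(a_1,a_x))_{x\ge4}$ and $b'=(H(b_1,b_x))_{x\ge4}$. Both are strictly increasing. For $x\ge4$ we have $H(b_1,b_x)=H(a_1,b_x)$. This is trivial if $a_1=b_1$, and otherwise follows from
$$H(a_1,b_1)\le H(a_1,a_2)<H(a_2,a_3)\le H(b_1,b_x).$$
As $H(a_1,\cdot)$ is nondecreasing, $(a',b')$ is nondecreasing in the order $\omega$. Since $a'$ depends only on $a$, and $b'$ only on $b$, this is the required family. □

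**PROPOSITION 5.7.** *Fix $\epsilon>0$. For every sufficiently large $h$, there is an instance of the model with $n=\Theta(h^4)$ agents and a target agent such that:*

*i) A one-shot system without privacy makes the target surely adopt within 4 rounds.*

*ii) A one-shot **MDP** system makes her surely adopt within $2^{O(n^2)}$ rounds.*

*iii) A one-shot **DP** system makes her surely adopt within finitely many rounds.*

*iv) Under every **DP** system, she adopts within $\operatorname{tow}(h)$ rounds with probability at most $2^{-h}$.*

PROOF. **The instance.** Let $k=3h+2$, and number the words of $\Omega_k$ as $1,\dots,M$. Put $d=k^4$, $m=k+M+1$, and
$$q=2\Big(\frac{1+\sqrt\lambda}{\sqrt{2(1+\lambda)}}\Big)^d=e^{-\Theta(k^4)},\qquad \pi=\pi_1=\frac{\lambda}{\lambda+M-1},\qquad \pi_\omega=\frac1{\lambda+M-1}\quad(\omega\ne1).$$

There are $d$ *seeds*, with benefit 0 and cost $-1$ or $1$ with equal probability. A seed is *active* if its cost is $-1$.

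There are two *hubs*, $A$ and $B$. A hub has type $l\in\{1,\dots,m\}$ with probability $p_l\propto q^{2l}$. Each type has a role:

- type 1 *checks* word 1;
- type $1+x$, for $1\le x\le k$, *represents* the symbol $a_x$ (for $A$) or $b_x$ (for $B$);
- type $k+1+\omega$ *checks* word $\omega$.

Everyone else has a known cost. We describe an agent by a *loss* and a *tolerance*: her benefit is one minus the loss, and her cost is one minus the tolerance. She therefore adopts when her expected loss is below her tolerance. In the table, $v\in\{A,B\}$, and "needs $F$" means that the loss is 0 if $F$ has adopted and 1 otherwise.

| Agent | Loss | Tolerance |
|---|---|---|
| Starter | needs some seed | $2(1+\lambda)^{-d}$ |
| Hub $v$, of type $l$ | $q^{2j}$, where $j$ is least such that $S_{v,j}$ has not adopted (0 if all have) | $q^{2l+1}$, plus $(1-\pi)q^{2l}$ if $l$ checks a word |
| Reader $R_{v,l}$ | needs $v$ | $qp_l$ |
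| Gate $S_{v,l}$, where $l$ checks $\omega$ | needs $L_\omega$ or $R_{v,l}$ | $q$ |
| Gate $S_{v,l}$, where $l$ represents a symbol | needs, for some $\omega$, both $L_\omega$ and the readers of all symbols earlier in $\omega$ | $q$ |
| Finisher $E$ | needs $R_{A,m}$ and $R_{B,m}$ | $q$ |
| Label $L_\omega$ | needs $E$ | $\pi_\omega+q$ |

The agents in the table other than the starter form the *core*. One rule overrides the table: **once the starter has adopted, every core agent has loss 0.** Finally, the target has cost $1/(8\lambda^3)$, and her benefit is 1 if $E$ has adopted and 0 otherwise.

All benefits are nondecreasing and do not depend on types. Join two agents if either one's benefit depends on the other. There are $\Theta(k^4)$ agents.

**Proof of (i).** Tell everyone except the target whether there is an active seed. If there is, it adopts in round 1, the starter by round 2, and the core by round 3. This has probability $1-2^{-d}$, so the target adopts by round 4.

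**Proof of (ii) and (iii).** A *move* is a type of a hub, or a core agent other than a hub. *Script $\omega$* lists all $L=M+6m+1$ moves in the following order:

1. the label $L_\omega$;
2. the stages of type 1 of both hubs;
3. the stages of the symbols, in the order $\omega$;
4. the remaining stages of each hub, in increasing order of type;
5. the finisher, and then the other labels.

The *stage* of a type lists its gate, the type, and its reader. The exception is a type that checks a word other than $\omega$, whose stage lists the type, its reader, and then its gate.

Suppose that all moves preceding a given move have been made. Then gates and the finisher have loss 0. A label can have positive loss only if it is $L_\omega$. Reader $R_{v,l}$ can have positive loss only if $\theta_v>l$. Type $l$ of a hub has loss at most $q^{2l}$ if it checks a word other than $\omega$, and at most $q^{2l+2}$ otherwise.

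The designer draws script $\omega$ with probability
$$\nu(\omega\mid\theta)=\frac{\lambda^{\,1[\theta_A\text{ checks }\omega]+1[\theta_B\text{ checks }\omega]-1[\omega=1]}}{4M\lambda^2}.$$
The total lies in $[1/(4\lambda^3),1/4]$.

Condition on some script being drawn. A hub then has type above $l$ with probability $O(q^2)p_l$, even given the other hub's type. If both hubs have type 1, script $\omega$ has probability $\pi_\omega$. If one has type 1 and the other checks $\omega$, script $\omega$ has probability $\pi$. Comparing with the table, for large $h$ we get:

(∗) *Given her own type and that some script is drawn, the expectation of each mover's loss bound is at most her tolerance.*

Next draw dates $X_1<\dots<X_L$, independently of everything else, and assign them to the positions of the script. For (iii), take them from Fact 2.1, and tell each core agent the dates of all her moves. For (ii), let $X_j=X_0+j$ with $X_0$ uniform on $\{1,\dots,N\}$, and do the same, except that a hub is told only the date of her actual type.

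For a given agent, let $\mu_P$ be the law of the dates at a set $P$ of positions, where $|P|$ is the length of her message. Fix one such set $P_0$, and put $e(\tau)=\max_P|\mu_P(\tau)-\mu_{P_0}(\tau)|$. Let $t_0=2^{-O(n^2)}$ be the least tolerance, and put
$$\rho_0=\frac{\lambda^{-d}}4,\qquad \kappa=\frac{\lambda+1}{(\lambda-1)\rho_0t_0}=2^{O(n^2)}.$$
We can make $\sum_\tau e(\tau)<1/\kappa$. For (iii) this follows from Fact 2.1. For (ii) the sum is at most $2L/N$, so $N=2^{O(n^2)}$ suffices. Hence there is a distribution $D$ on her possible messages with $D(\tau)>\kappa e(\tau)$ for all $\tau$.

The system has three mutually exclusive branches.

- With probability $\nu(\omega\mid\theta)$, it runs script $\omega$ as above.
- With probability $\rho(\theta)=\rho_0\lambda^{\#\text{active seeds}}\le1/4$, it tells the starter "go" and gives each core agent an independent draw from her $D$.
- Otherwise it sends blank messages.

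Seeds and the target always receive blanks, as does the starter outside the second branch.

*Privacy.* Each of $\nu(\omega\mid\cdot)$ and $\rho$ changes by a factor of at most $\lambda$ between neighboring type profiles. So does their sum $f\le1/2$. So does $1-f$, because
$$f(\theta')-f(\theta)\le(1-1/\lambda)f(\theta')\le(\lambda-1)(1-f(\theta')).$$
In (iii) the messages depend on $\theta$ only through the branch and the script, which proves **DP**.

In (ii), the probability of a date $\tau$ is $\rho(\theta)D(\tau)$ plus a term within $e(\tau)$ of $\mu_{P_0}(\tau)\sum_\omega\nu(\omega\mid\theta)$. Changing a seed affects only $\rho$. Changing a hub affects only the other term, and the error is absorbed because $(\lambda+1)e(\tau)\le(\lambda-1)\rho_0D(\tau)$. This proves **MDP**.

*Adoption.* After "go", the probability of no active seed is $(1+\lambda)^{-d}$, so the starter adopts by round 2. We claim, by induction on $x$, that a move with date $x$ is made by round $x+2$.

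Consider the mover's expected tolerance minus loss in that round, multiplied by the probability of her message $\tau$ given her type. The second branch contributes at least $\rho_0D(\tau)t_0>e(\tau)$. In the first branch all preceding moves have been made, so the loss bounds apply. If every $\mu_P(\tau)$ were replaced by $\mu_{P_0}(\tau)$, these bounds would give a nonnegative contribution, by (∗). The replacement changes it by at most $e(\tau)$. So the total is positive, and she adopts.

Thus $E$ has adopted by round $\max X_L+2$ with probability at least $1/(4\lambda^3)$. The target adopts by the next round.

**Proof of (iv).** Fix a **DP** system and stop it after $\operatorname{tow}(h)$ rounds. Given a message profile $s$, let $T(u)$ be the round in which move $u$ is made, or $\infty$ if it is not. For a hub, $T(v,l)$ is the round in which type $l$ would adopt. This is well defined because, by **DP**, the possible profiles do not depend on types.

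Let $P^\circ$ be the law of $s$ when both hubs have type 1. The laws of $s$ given the hubs' types, and their mixtures, are all within a factor $\lambda^2$ of one another pointwise. Also, averaging over a hub's type, instead of fixing it to be 1, changes a law by $O(q^2)$ in total variation.

Call a quantity *negligible* if it is at most $k^{O(1)}q$, with constants depending only on $\epsilon$. Write $\lesssim$ and $\approx$ for relations that hold up to negligible error, measured in $\ell_1$ for measures. Negligible sets are the same under all the laws just mentioned.

*Step 1: moves respect their prerequisites.* By **IC**, the probability that the starter adopts with no active seed is at most $2(1+\lambda)^{-d}$. Given no active seed, she therefore adopts with probability $z\le2(2/(1+\lambda))^d$. Given $j$ active seeds, she adopts with probability at most $\min(1,z\lambda^j)\le\sqrt z\,\lambda^{j/2}$. Averaging over $j$ shows that she adopts with probability at most $q$.

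A hub's loss is a function of $s$. Its conditional expectations, given the same messages but different types, are within a factor $\lambda^2$. Each tolerance is at most $2q$ times the previous one. Hence, always,
$$T(v,1)\le T(v,2)\le\dots\le T(v,m). \tag{2}$$

Call $s$ *regular* if the starter does not adopt and:

- (a) each gate, and the finisher, adopts only after what it needs has adopted;
- (b) $R_{v,l}$ adopts only after round $T(v,l)$;
- (c) a type that represents a symbol adopts only after its gate.

Irregular profiles are negligible. To see this, suppose the starter does not adopt. A violation of (a) causes loss 1, against tolerance $q$. A violation of (b) causes loss 1 when $\theta_v=l$, which has probability $p_l$, against tolerance $qp_l$. A violation of (c) causes loss at least $q^{2l}$, against tolerance $q^{2l+1}$. In each case **IC** bounds the probability of the violation by $q$, conditionally on $\theta_v=l$ for (b) and (c).

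*Step 2: exactly one label is early.* Let
$$W=\{T(E)<\infty\},\qquad V_\omega=\{T(L_\omega)<\infty,\ T(L_\omega)\le T(E)\}.$$
On a regular profile in $W$, all hub types adopt before $E$, by (a), (b) and (2). By (c) and (a), so does some label. Thus the sets $V_\omega$ cover $W$ up to a negligible set.

**IC** for $L_\omega$ gives $P^\circ(V_\omega)\lesssim\pi_\omega P^\circ(W\cup V_\omega)$, that is,
$$P^\circ(V_\omega\cap W)+(1-\pi_\omega)P^\circ(V_\omega\setminus W)\lesssim\pi_\omega P^\circ(W).$$
Sum over $\omega$, using $\sum\pi_\omega=1$ and $\pi_\omega\le1/2$. It follows that the sets $V_\omega\setminus W$, and the pairwise intersections of the $V_\omega$, are negligible.

Let $G_\omega$ consist of the regular profiles in $W\cap V_\omega$ that lie in no other $V_{\omega'}$. Then $V_\omega\setminus G_\omega$ and $W\setminus\bigcup_\omega G_\omega$ are negligible. Put $a_x=T(A,1+x)$ and $b_x=T(B,1+x)$. On $G_\omega$ the only label that precedes $E$ is $L_\omega$. So (a), (b) and (c) show that these $2k$ dates are finite and increase in the order $\omega$.

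*Step 3: a hub's dates do not reveal the word.* Fix $\omega$ and let $l=k+1+\omega$. Let $P_\omega$ be the law of $s$ when $A$ has type $l$ and $B$ has type 1. When $T(A,l)<\infty$, call the profile *open* if $T(S_{A,l})<T(A,l)$, and *closed* otherwise. A closed profile causes loss at least $q^{2l}$ unless the starter adopts.

By (2), the vector $a$ is determined by $A$'s messages up to round $T(A,l)$. So **IC** applies separately for each value of $a$. Since $\pi/(1-\pi)=\lambda/(M-1)$, it gives
$$\lambda P_\omega(a,\text{closed})\le(M-1)P_\omega(a,\text{open})+\operatorname{err}(a).$$
Here and below, err denotes a nonnegative function with negligible sum.

On a regular open profile the gate cannot have relied on $R_{A,l}$, by (b). So $L_\omega$ adopted before $T(A,l)$, and the profile lies in $V_\omega$. In particular, every profile in $G_{\omega'}$ with $\omega'\ne\omega$ is closed. Put $f_\omega(a)=P_\omega(a,G_\omega)$. By **DP**, $P_{\omega'}\le\lambda P_\omega$ pointwise, so
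$$\sum_{\omega'\ne\omega}f_{\omega'}(a)\le\lambda\sum_{\omega'\ne\omega}P_\omega(a,G_{\omega'})\le(M-1)f_\omega(a)+\operatorname{err}(a). \tag{3}$$

When (3) is summed over $\omega$ and $a$, its two ends agree except for the error term. So the total slack in both inequalities is negligible. This has two consequences. First, every $f_\omega$ is negligibly close to the average $\bar f$ of these functions. Second,
$$\lambda P_\omega\approx P_{\omega'}\quad\text{as measures on }G_{\omega'},\text{ for }\omega\ne\omega'. \tag{4}$$

We now relate these measures to $P^\circ$, which is common to the two hubs. Apply the same argument to type 1 of $A$, without splitting by $a$:
$$\lambda\sum_{\omega\ne1}P^\circ(G_\omega)\lesssim(M-1)P^\circ(G_1).$$
Since $\lambda P^\circ\ge P_\omega$ pointwise, the left side is $\gtrsim(M-1)\|\bar f\|_1$. Since $P^\circ\le\lambda P_2$ pointwise, (4) shows that the right side is $\lesssim(M-1)\|\bar f\|_1$. So these pointwise inequalities also have negligible slack on the sets concerned:
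$$\lambda P^\circ\approx P_\omega\text{ on }G_\omega\quad(\omega\ne1),\qquad P^\circ\approx\lambda P_2\approx P_1\text{ on }G_1.$$

Let $Q_1$ be the restriction of $P^\circ$ to $G_1$. For $\omega\ne1$, let $Q_\omega$ be the restriction of $\lambda P^\circ$ to $G_\omega$. We have shown that the $a$-marginals of the $Q_\omega$ are all negligibly close. The same argument for hub $B$ shows that the $b$-marginals of these same measures are negligibly close.

*Step 4: conclusion.* Suppose $\Pr[W]\ge2^{-k}$. The $Q_\omega$ have nearly equal masses, so each has mass at least $2^{-k}/(2M)$. Normalize them and subtract 1 from all dates. The result is a $(k,\operatorname{tow}(h),\delta)$-family with $\delta=2^kk^{O(1)}q$. For large $h$ this contradicts Lemma 5.6.

Hence $\Pr[W]<2^{-k}$. By **IC**, the target adopts with probability at most $8\lambda^3\Pr[W]\le2^{-h}$. □

The bound also has a meaning for fully strategic agents, for whom time plays no role.

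**COROLLARY 5.8.** *In the instance of Proposition 5.7, any one-shot **DP** system under which the target adopts in every equilibrium uses at least $\operatorname{tow}(h)/n^2$ distinct messages for some agent. Under **MDP**, $2^{O(n^2)}$ messages per agent suffice.*

PROOF. Under a one-shot system, each round before Stage II stabilizes adds an adopting triple (agent, type, message). There are at most $n^2$ pairs (agent, type). With fewer messages than claimed, the process would reach the smallest equilibrium within $\operatorname{tow}(h)$ rounds, contradicting (iv). The second claim follows from the system in (ii). □

## REFERENCES

ALON, N., LIVNI, R., MALLIARIS, M., AND MORAN, S. 2019. Private PAC learning implies finite Littlestone dimension. In *STOC*.

BUN, M., NISSIM, K., STEMMER, U., AND VADHAN, S. 2015. Differentially private release and learning of threshold functions. In *FOCS*.

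CARLSSON, H. AND VAN DAMME, E. 1993. Global games and equilibrium selection. *Econometrica 61*.

DWORK, C., MCSHERRY, F., NISSIM, K., AND SMITH, A. 2006. Calibrating noise to sensitivity in private data analysis. In *TCC*.

ERDŐS, P., HAJNAL, A., AND RADO, R. 1965. Partition relations for cardinal numbers. *Acta Math. Acad. Sci. Hungar. 16*.

FARHADI, F. AND CHLI, M. 2026. Robust information design for multi-agent systems with complementarities: Smallest-equilibrium threshold policies. arXiv:2602.22915.

FRANKEL, D., MORRIS, S., AND PAUZNER, A. 2003. Equilibrium selection in global games with strategic complementarities. *Journal of Economic Theory 108*.

GOSSNER, O. AND VEIEL, R. 2026. Direct representations for interim correlated rationalizability. arXiv:2607.21851.

GRAVIN, N., SUN, E., AND TANG, Z. G. 2023. Online ordinal problems: Optimality of comparison-based algorithms and their cardinal complexity. In *FOCS*. arXiv:2204.01418.

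HE, K. AND MU, X. 2014. Differentially private and incentive compatible recommendation system for the adoption of network goods. In *EC*.

JACKSON, M. O. AND YARIV, L. 2007. Diffusion of behavior and equilibrium properties in network games. *American Economic Review 97*.

JAKOBSEN, S. K. 2015. A numbers-on-foreheads game. arXiv:1502.02849.

JAKOBSEN, S. K., SØRENSEN, T. B., AND CONITZER, V. 2016. Timeability of extensive-form games. In *ITCS*. arXiv:1502.03430.

KAJII, A. AND MORRIS, S. 1997. The robustness of equilibria to incomplete information. *Econometrica 65*.

KANNAN, S., MORGENSTERN, J., ROGERS, R., AND ROTH, A. 2015. Private Pareto optimal exchange. In *EC*.

KEARNS, M., PAI, M., ROTH, A., AND ULLMAN, J. 2014. Mechanism design in large games: Incentives and privacy. In *ITCS*.

KREINDLER, G. E. AND YOUNG, H. P. 2014. Rapid innovation diffusion in social networks. *PNAS 111*.

KREMER, I., MANSOUR, Y., AND PERRY, M. 2014. Implementing the "wisdom of the crowd". *Journal of Political Economy 122*.

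MORRIS, S. 2000. Contagion. *Review of Economic Studies 67*.

MORRIS, S., OYAMA, D., AND TAKAHASHI, S. 2024. Implementation via information design in binary-action supermodular games. *Econometrica 92*.

PAN, Y., WU, Z. S., XU, H., AND ZHENG, S. 2024. Differentially private Bayesian persuasion. arXiv:2402.15872.

RUBINSTEIN, A. 1989. The electronic mail game: Strategic behavior under "almost common knowledge". *American Economic Review 79*.

SCHMUTTE, I. M. AND YODER, N. 2022. Information design for differential privacy. In *EC*. arXiv:2202.05452.

WARNER, S. L. 1965. Randomized response: A survey technique for eliminating evasive answer bias. *Journal of the American Statistical Association 60*.
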